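# Online Transfer Parameter Estimation: An Exponential Lower Bound and a Universal Algorithm for Balanced Evolutionary Multitasking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Evolutionary multitasking rests on the hope that an algorithm can learn, during the run, how much its $K$ tasks should exchange. We ask whether an online method can be nearly as fast as transfer tuned with full knowledge of the instance, for finite populations and finite search spaces. In general it cannot. On one family of instances, a steady-state multifactorial evolutionary algorithm (MFEA) with a tuned mating matrix needs at most $T$ expected steps from every start, while every black-box algorithm needs $T^{\Omega(K^2)}$ evaluations on some member. The obstacle is copying that brings no measurable progress. We call an algorithm *balanced* if each step either increases a fixed function of the population's fitness values or reversibly exchanges parents for children, with equilibrium weights that depend only on those values. The class contains elitist MFEA-II with ties resolved for the parents, Metropolis selection with crossover under any mating matrix, and parallel tempering. Our main result is one algorithm that competes with the whole class. On every instance, its expected runtime is at most a polynomial factor times the runtime, from the worst initial population, of any balanced algorithm with the same operators. The factor depends only on the numbers of tasks, distinct fitness values and operators, a bound on the competitor's population size, and the logarithm of the size of the search space. No relationship between the tasks is assumed.**

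***Index Terms*—Black-box complexity, detailed balance, evolutionary multitasking, negative transfer, runtime analysis.**

## I. Introduction

Optimization tasks that share a search space can help each other by exchanging genetic material, and they can also mislead each other. In the multifactorial evolutionary algorithm (MFEA) [2], a random mating probability controls the exchange. In MFEA-II, Bali, Ong, Gupta, and Tan [1] replaced this number by a symmetric $K\times K$ matrix, the RMP matrix, and estimated it from the population. Their aim was to keep helpful transfer and suppress harmful transfer without prior knowledge of the tasks.

The analysis in [1] shows that an infinite population converges and that the estimator minimizes a Kullback–Leibler divergence. Neither statement compares running times. The motivating question is therefore left open: *can an online method be nearly as fast as one whose transfer was tuned by someone who knew the instance?* Trying every setting is too expensive, since there are exponentially many subsets of tasks, mating matrices, and selection rules.

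We give an answer in two parts.

1) *In general, no* (Theorem 1). On a family of instances that a tuned steady-state MFEA solves in expected time at most $T$ from every start, every black-box algorithm needs $T^{\Omega(K^2)}$ evaluations in the worst case. Grid search over the matrix is thus worst-case optimal up to the constant in the exponent.

2) *For balanced algorithms, yes* (Theorem 2). A balanced algorithm may copy and discard individuals only when this yields progress visible in the fitness values. Its other steps obey detailed balance with weights determined by those values. One algorithm, U-MFEA, matches the worst-start runtime of every balanced algorithm with the same operators, on every instance, up to a factor $O(JK^2M^5N^4\log^2(2JK|X|))$. Here $J$ counts the operators, $M$ counts the fitness values of all tasks, $N$ bounds the competitor's population size, and $X$ is the finite search space.

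The second part is the main result. The competitor may know the instance, ignore harmful tasks, use crossover, and base its selection on an arbitrary function of the fitness values of its entire population. U-MFEA is told none of these choices. The two parts lie close together: the MFEA of Theorem 1 becomes balanced once children of intertask crossover are required to be strictly fitter than the individuals they replace.

The polynomial is large, and we make no claim of practical efficiency. The bound is useful when $M$ is polynomial, as it is for polynomially bounded integer objectives.

Section II reviews earlier work, and Section III sets out the model. Section IV proves the lower bound, and Section V presents and analyzes U-MFEA. Section VI examines the assumptions and gives two case studies. Section VII concludes.

## II. Background and Related Work

Rigorous speed-ups from multitasking are known for particular problems. They include pseudo-Boolean benchmarks [3], [4], submodular maximization under several constraints [5], and gradient-like methods on convex tasks [6]. These results do not compete with the best transfer scheme on arbitrary tasks.

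Among general results, Scott and De Jong [7] proved no-free-lunch theorems for transfer. Xue *et al.* [8] showed that a transfer step has nonnegative gain when usefulness is a monotone function of an observable similarity and is checked before transfer. Hanneke and Kpotufe [9] proved that adaptation can be impossible in statistical multitask learning. Theorem 1 is similar in spirit, but measures the cost of not knowing the RMP matrix.

The closest work in aim is the fitness uniform optimization of Hutter and Legg [10]. They keep all fitness values populated and estimate the slowdown relative to standard selection heuristically, in a tree model. U-MFEA combines that idea with fitness sharing [11] and an archive as in MAP-Elites [12]. Flat histograms are also familiar in Monte Carlo simulation [13], as is an ensemble that dominates many others [14].

Reversible crossover has been studied in sampling and population genetics [15]–[17]. Our proof uses comparison of Dirichlet forms [18]. Its new ingredient is Lemma 2, which embeds every fitness-based weighting of a small population into one fixed weighting of a larger population. We know of no earlier instance-wise runtime guarantee against a comparable class of algorithms with crossover.

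## III. Overview of the Multitasking Model

### A. Unified Search Space and Variation

Let $f_1,\dots,f_K:X\to\mathbb R$ be maximization tasks on a finite set $X$. An *individual* is a pair $(x,k)\in Y=X\times[K]$, where $k$ is its skill factor. Its *level* is $(k,f_k(x))$. Let $M$ be the total number of levels. A *goal* is a nonempty set of levels, such as the top level of one task.

The *operators* $Q_1,\dots,Q_J$ are Markov kernels on $X^2$, taking two parents to two children. A mutation changes the first parent and returns the second unchanged. An operator is *symmetric* if its matrix is symmetric. Examples are bit mutation, swapping the parents, and uniform or multipoint crossover with both children retained. Nonsymmetric operators are also allowed. We always take $Q_1$ to be the mutation that returns a uniformly random point of $X$.

A *variation* chooses two distinct members of the population, an operator, and two skill factors. It then draws the two children and evaluates each on its assigned task. We measure time in variations, each costing at most two evaluations.

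### B. Competitors

*Definition 1 (Competitor):* Fix $\mu\ge2$, $g\ge1$, and a nonempty set of admissible vectors of $\mu$ skill factors. Let $S\subseteq Y^\mu$ consist of all populations with an admissible vector. A competitor $B$ is a Markov chain on $S$, with kernel $P$. In each step it applies $g$ variations to the current population and assembles the next population from current members and children.

Parents, operators, skill factors, and survivors may be chosen by any randomized rule. The rule may depend on the whole population and on the instance. Only the random outcome of an operator is beyond its control.

*Definition 2 (Worst-Start Runtime):* For a given goal, $T(B)$ is $g$ times the maximum, over initial populations in $S$, of the expected number of steps until an individual with a goal level is evaluated. The initial population counts as evaluated.

Fitness-level and drift arguments commonly bound exactly this quantity.

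### C. Which Competitors Are Balanced?

*Definition 3 (Balance):* A competitor is *balanced* if there are functions $V:S\to\mathbb R$ and $W:S\to(0,\infty)$, both depending only on the vector of levels, with the following properties.

- **(B1)** No step decreases $V$.
- **(B2)** A step that preserves $V$ either changes nothing or replaces the two parents of one variation, made with a symmetric operator, by their respective children.
- **(B3)** $W(y)P(y,y')=W(y')P(y',y)$ whenever $V(y)=V(y')$.

Steps that increase $V$ are unrestricted. Neither function need be monotone in the fitness values or decompose over individuals. The class includes the following algorithms.

1) *Elitist MFEA and MFEA-II with ties resolved for the parents.* Take $V$ to be the total fitness and $W=1$. A generation that preserves $V$ changes nothing. The RMP matrix may be any function of the population and the instance.

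2) *Metropolis multitasking.* Give each position a task and an arbitrary positive weight function on that task's fitness values. Mate positions according to any fixed matrix, using symmetric operators. Accept both children with probability $\min\{1,W(y')/W(y)\}$, where $W$ is the product of the weights. Here $V$ is constant. Random-scan parallel tempering, with or without crossover, is a special case.

3) *Population-dependent selection.* In the previous example, replace the product by any positive function of the level vector, for instance one built from ranks or niche counts.

The first example alone could be matched by a fitness-level argument. The difficulty lies in the others, which may cross plateaus and valleys by moving many individuals in a coordinated way.

## IV. Limits of Learning the RMP Matrix

### A. A Basic MFEA

Algorithm 1 is a steady-state MFEA with one incumbent per task. We run it on $X=\{-1,0,1\}^D$. Crossover exchanges one uniformly chosen gene. Mutation adds a uniformly chosen sign to one uniformly chosen gene, unless the result would leave $X$.

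**Algorithm 1** One Step of a Steady-State MFEA

1. Choose an ordered pair $(k,k')$ of distinct tasks uniformly.
2. With probability $\mathrm{rmp}_{k,k'}$, cross their incumbents and give each child skill factor $k$ or $k'$, independently and uniformly.
3. Otherwise, mutate the incumbent of $k$ and give the child skill factor $k$.
4. Each child in turn replaces the incumbent of its task if it is at least as fit.

Suppose that children of crossover had to be strictly fitter. Then the only moves preserving total fitness would be symmetric mutations, and the algorithm would be balanced with $V$ the total fitness and $W=1$. As stated, it also copies genes between tasks without any gain in fitness.

### B. Can an Online Rule Match the Best Matrix?

*Theorem 1:* Let $a,q\ge2$ be integers, and put $K=3a+1$, $\ell=\lceil2q^2\ln(4a^2)\rceil$, and $D=a^2\ell$. There are $q^{a^2}$ instances with $K$ tasks on $\{-1,0,1\}^D$ and $M\le K(2D+2)$, whose goal is to maximize one designated task, such that:

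1) on each instance, Algorithm 1 with a suitable fixed symmetric matrix has worst-start runtime at most $T_0=36K^2D^2$;

2) on a uniformly random instance, any black-box algorithm reaches the goal within $t$ evaluations with probability at most $tq^{-a^2}$. Hence it needs at least $q^{a^2}/2$ expected evaluations on some instance.

*Proof:* Arrange the genes in an $a\times a$ array of blocks of length $\ell$. Index the instances by matrices $r$ with entries in $\{1/(2q),3/(2q),\dots,(2q-1)/(2q)\}$. Let $A_r$ consist of those $x\in\{-1,1\}^D$ whose frequency of $+1$ in each block $(i,j)$ differs from $r_{ij}$ by less than $1/(2q)$. These sets are disjoint.

Write $|x|$ for the vector of absolute values. There are $2a$ *donors*, $a$ *relays*, and one designated task:

$$
\begin{aligned}
f_{j,\sigma}(x)&=-\|x-\sigma\mathbf 1_{\text{column }j}\|_1 &&(j\in[a],\ \sigma=\pm1),\\
f_i(x)&=-\||x|-\mathbf 1_{\text{row }i}\|_1 &&(i\in[a]),\\
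f_*(x)&=-\||x|-\mathbf 1\|_1+\mathbf 1[x\in A_r].
\end{aligned}\tag{1}
$$

The set $A_r$ is nonempty by (2) below, so it is the set of optima of $f_*$.

For part 2), delete the last term of $f_*$. The resulting run does not depend on $r$, and it agrees with the true run until the goal is reached. Each query lies in at most one $A_r$, which gives the probability bound. Summing tail probabilities gives the bound on the expectation.

For part 1), let relay $i$ mate with donor $(j,+1)$ with probability $r_{ij}$, with donor $(j,-1)$ with probability $1-r_{ij}$, and with the designated task with probability $1$. All other off-diagonal entries are zero. We may again delete the last term of $f_*$, and bound the time until the designated incumbent lies in $A_r$.

Every task $k$ satisfies $\sum_{k'\ne k}(1-\mathrm{rmp}_{k,k'})\ge a$. It is therefore mutated with probability at least $1/(3K)$ per step. While its fitness is negative, a mutation improves it with probability at least $1/(2D)$. Fitness values are integers in $[-2D,0]$ and never decrease. All incumbents thus reach fitness zero within $12K^2D^2$ expected steps.

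From then on, each incumbent keeps the support prescribed by (1), and the donors never change. The supports of two tasks that mate differ in at least two genes. A child obtained by changing one gene of an incumbent is therefore rejected by the other task. Mutations that change anything are also rejected.

Fix a gene in block $(i,j)$ and put $u=2/(K(K-1)D)$. Only two kinds of event can affect it.

- With probability $u/2$ per step, a donor *writes* its sign into relay $i$. Given a write, the sign is $+1$ with probability $r_{ij}$.
- With probability $u$ per step, relay $i$ and the designated task cross at this gene. Each adopts the other's value independently with probability $1/2$.

Divide time into rounds. A value is *fresh* if it descends from a write in the current round. The round ends when both copies of every gene, in its relay and in the designated task, are fresh.

An event at a gene is a write with probability $1/3$. With probability $1/6$ it is a crossing in which only the designated task adopts the other value. These two events in succession make both copies fresh, and they then stay fresh. This takes at most $36$ events in expectation, or $24/u\le12K^2D$ steps. A round therefore has expected length at most $12K^2D^2$.

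Condition on the events of a round, with the signs of the writes concealed. This determines the end of the round and the write from which each final value descends. Different genes descend from different writes. The designated incumbent therefore has independent genes, equal to $+1$ with probability $r_{ij}$ in block $(i,j)$. By Hoeffding's inequality, it misses $A_r$ with probability at most

$$2a^2e^{-\ell/(2q^2)}\le\tfrac12.\tag{2}$$

This holds whatever happened earlier. At most two rounds are needed in expectation, giving a total of $36K^2D^2$ steps. ■

For $q=2$, $T_0$ is polynomial in $K$ while the lower bound is $2^{\Omega(K^2)}$. For $q\ge a$, we have $D\le4q^5$ and $K\le4q$, so $T_0\le q^{26}$ and the lower bound is $T_0^{\Omega(K^2)}$. It applies to MFEA-II and to every other black-box estimator.

The exponent has the right order. Suppose some matrix gives Algorithm 1 a worst-start runtime of at most $T$, an integer. Round its entries to multiples of $1/(8T)$. The two runs can be coupled to agree for $2T$ steps with probability at least $3/4$. By Markov's inequality, trying all $(8T+1)^{K(K-1)/2}$ grid matrices for $2T$ steps each succeeds with probability at least $1/4$.

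## V. Transfer Parameter Estimation via Level Counts

### A. Main Ingredients of U-MFEA

U-MFEA keeps many individuals at each level it has seen. Its only selection pressure is against crowded levels. Let $L$ be the set of known levels and $Y_L$ the set of individuals with a level in $L$. For a population or a vector of levels, let $\nu=(\nu_\gamma)_{\gamma\in L}$ denote its histogram. Define

$$G(\nu)=\prod_{\gamma\in L}(\nu_\gamma!)^{-\alpha},\qquad \Lambda=\lceil\ln(2JK|X|)\rceil,\tag{3}$$

and write $G(z)=G(\nu(z))$ for a population $z$.

**Algorithm 2** U-MFEA With Parameter $N\ge2$

1. Evaluate one random point on each task, and archive these individuals.
2. Begin an *epoch*. Let $L$ be the set of archived levels, and set $\alpha=16|L|\Lambda$, $m=24(\alpha+1)N^2$, and $n=m|L|$. Form a population $z$ of $m$ copies of one archived individual from each level.
3. Make a variation, choosing the ordered pair of positions, the operator, and both skill factors uniformly.
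4. If a child has a level outside $L$, archive the children with new levels and go to step 2.
5. If the operator is symmetric, let $z'$ be $z$ with the parents replaced by the children, and move to $z'$ with probability $\min\{1,G(z')/G(z)\}$.
6. Go to step 3.

The counts play the role of the transfer parameters. For four distinct levels, parents at $\gamma_1,\gamma_2$ give way to children at $\gamma_3,\gamma_4$ with probability

$$\min\left\{1,\left[\frac{\nu_{\gamma_1}\nu_{\gamma_2}}{(\nu_{\gamma_3}+1)(\nu_{\gamma_4}+1)}\right]^\alpha\right\}.$$

Since $\alpha$ is large, moderate differences in the counts express exponentially strong preferences. Since $m$ is much larger than $\alpha$, a few individuals can move without greatly changing those preferences.

### B. What Does a Fast Competitor Imply?

Fix an epoch in which $L$ contains no goal level. Note that $L$ contains a level of every task. Call the evaluation of a child outside $Y_L$ a *discovery*, and put $\kappa=JK^2$.

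Consider a variation at positions $i\ne j$ of a population $y$, with a uniformly random operator and uniformly random skill factors. Let $d_{ij}(y)$ be the probability of a discovery. Let $R_{ij}(y,y')$ be the probability that the operator is symmetric and that replacing the parents by the children gives $y'$. Then $R_{ij}(y,y')=R_{ij}(y',y)$.

For a weight $w\ge0$ and a real function $\phi$ on populations of a given size over $Y_L$, define

$$
\mathcal E_{ij}(w,\phi)=\frac12\sum_{y,y'}\min\{w(y),w(y')\}R_{ij}(y,y')\big(\phi(y)-\phi(y')\big)^2+\sum_yw(y)d_{ij}(y)\phi(y)^2.\tag{4}
$$

This form is monotone, positively homogeneous, and superadditive in $w$.

*Lemma 1:* Let $B$ be balanced, with population size $\mu$ and $T=T(B)<\infty$. Then $T\ge1$, and there is a nonzero weight $U\ge0$ on $Y_L^\mu$, depending only on the level vector, such that for all $\phi$

$$\sum_yU(y)\phi(y)^2\le2\kappa T\sum_{i\ne j}\mathcal E_{ij}(U,\phi).\tag{5}$$

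*Proof:* The set $S\cap Y_L^\mu$ is nonempty. Let $\Omega$ be its subset on which $V$ is largest. Put $U=W$ on $\Omega$ and $U=0$ elsewhere. This weight depends only on the level vector. No population in $\Omega$ contains a goal level, so $\tau=T/g\ge1$.

A step from $\Omega$ without a discovery ends in $S\cap Y_L^\mu$, and hence in $\Omega$ by (B1). For $y,y'\in\Omega$, let $P'(y,y')$ be the probability of moving to $y'$ without a discovery. Let $\varepsilon(y)=1-\sum_{y'}P'(y,y')$ be the probability of a discovery.

Let $\Pi$ be the stochastic matrix on $\Omega$ that agrees with $P$ off the diagonal. Then $P'\le\Pi$ entrywise, and $\Pi$ is reversible for $W$ by (B3). Thus

$$H=\mathrm{Id}-\Pi+\operatorname{diag}(\varepsilon)$$

is self-adjoint on $\ell^2(\Omega,W)$.

Let $h(y)\le\tau$ be the expected number of steps from $y$ to the goal. On $\Omega$ we have $h\ge1+P'h$ and $\Pi h\le P'h+\tau\varepsilon$. Consequently,

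$$H(h+\tau)=h-\Pi h+\varepsilon\,(h+\tau)\ge1\ge\frac{h+\tau}{2\tau}.\tag{6}$$

The off-diagonal entries of $H$ are nonpositive. By the Perron–Frobenius theorem, its smallest eigenvalue has a nonnegative eigenvector. Taking the inner product of (6) with that vector shows that the eigenvalue is at least $1/(2\tau)$. Hence

$$\frac{\|\phi\|_W^2}{2\tau}\le\langle\phi,H\phi\rangle_W=\frac12\sum_{y,y'}W(y)\Pi(y,y')\big(\phi(y)-\phi(y')\big)^2+\sum_yW(y)\varepsilon(y)\phi(y)^2.\tag{7}$$

Now use (B2) and a union bound over the $g$ variations and their possible choices. For distinct $y,y'\in\Omega$,

$$\Pi(y,y')\le g\kappa\sum_{i\ne j}R_{ij}(y,y'),\qquad \varepsilon(y)\le g\kappa\sum_{i\ne j}d_{ij}(y).$$

By reversibility, the first bound can be applied in either direction, which gives

$$W(y)\Pi(y,y')\le g\kappa\min\{W(y),W(y')\}\sum_{i\ne j}R_{ij}(y,y').$$

Therefore

$$\langle\phi,H\phi\rangle_W\le g\kappa\sum_{i\ne j}\mathcal E_{ij}(U,\phi).\tag{8}$$

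Combining (7) and (8) proves (5). ■

### C. Embedding an Unknown Selection Rule

The weight $U$ is unknown and has up to $M^\mu$ free values. We show that, whatever $U$ is, $G$ is within a factor of two of a mixture in which $\mu$ tagged individuals follow $U$ and the others are frozen. This holds wherever no level is depleted.

Let $\mu\le N$. For an ordered tuple $I$ of $\mu$ distinct positions in $[n]$, let $z_I$ denote the tagged individuals and $z_{-I}$ the rest.

*Lemma 2:* Let $U\ge0$ be a nonzero weight on $Y_L^\mu$ depending only on the level vector. There is a positive function $\omega$ on $Y_L^{n-\mu}$ such that the weights $w_I(z)=U(z_I)\,\omega(z_{-I})$ satisfy

$$\sum_Iw_I(z)\ge\frac{G(z)}2,\qquad \sum_{I\ni i,j}w_I(z)\le\frac{32N^2}{m^2}G(z)\tag{9}$$

for all $i\ne j$ and all $z\in Y_L^n$ with $\min_\gamma\nu_\gamma(z)\ge m/4$.

*Proof:* For a histogram $\beta$ and a level vector $c\in L^\mu$, put

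$$F(\beta,c)=\prod_{\gamma\in L}\frac{(\beta_\gamma+\nu_\gamma(c))!}{\beta_\gamma!}.$$

Then $G(\beta+\nu(c))=G(\beta)F(\beta,c)^{-\alpha}$. When the untagged individuals have histogram $\beta$, define

$$\omega=\frac{G(\beta)}{\sum_{c'\in L^\mu}U(c')F(\beta,c')^{\alpha+1}}.\tag{10}$$

Fix $z$ as in the statement, and let $\nu$ be its histogram. Every tuple $I$ for which $z_I$ has level vector $c$ leaves the histogram $\beta=\nu-\nu(c)$. There are exactly $F(\beta,c)$ such tuples. They have equal weights $w_I(z)$, whose sum is $G(z)s(c)$, where

$$s(c)=\frac{U(c)F(\beta,c)^{\alpha+1}}{\sum_{c'}U(c')F(\beta,c')^{\alpha+1}},\qquad\beta=\nu-\nu(c).\tag{11}$$

The numbers $s(c)$ need not sum to one, because $\beta$ depends on $c$. This dependence is weak. Indeed, $F(\beta,c')$ is a product of $\mu$ integers, one for each entry $c'_t$, and that integer is within $N$ of $\nu_{c'_t}\ge m/4$. Using $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we obtain

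$$\left|\ln\frac{F(\beta,c')^{\alpha+1}}{\prod_t\nu_{c'_t}^{\alpha+1}}\right|\le\frac{8(\alpha+1)N^2}{m}=\frac13.\tag{12}$$

Let $s_0$ be the probability vector on $L^\mu$ proportional to $U(c)\prod_t\nu_{c_t}^{\alpha+1}$. Since $e^{2/3}<2$, (11) and (12) give $s_0/2\le s\le2s_0$. Summing the lower bound proves the first inequality in (9).

Let $\gamma$ and $\gamma'$ be the levels of $z_i$ and $z_j$. Among the tuples with level vector $c$, the fraction containing both $i$ and $j$ is

$$\frac{\nu_\gamma(c)\nu_{\gamma'}(c)}{\nu_\gamma\nu_{\gamma'}}\quad\text{if }\gamma\ne\gamma',\qquad \frac{\nu_\gamma(c)(\nu_\gamma(c)-1)}{\nu_\gamma(\nu_\gamma-1)}\quad\text{if }\gamma=\gamma'.$$

Both fractions are at most $(4N/m)^2$. Since $\sum_cs(c)\le2$, the second inequality follows. ■

### D. The Runtime of U-MFEA

*Theorem 2:* Fix any tasks on a finite space $X$, any goal, and operators as in Section III-A. Let $B$ be any balanced competitor that uses these operators and has population size at most $N$. After its $K$ initial evaluations, U-MFEA reaches the goal within an expected number of variations at most

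$$2^{16}\,JK^2M^5N^4\Lambda^2\;T(B).\tag{13}$$

*Proof:* Assume $T=T(B)<\infty$, and fix an epoch that starts before the goal is reached. Let $A$ be the kernel of U-MFEA on $Y_L^n$, killed at a discovery. It is reversible for $G$, and

$$\langle\psi,(\mathrm{Id}-A)\psi\rangle_G=\frac1{n(n-1)}\sum_{i\ne j}\mathcal E_{ij}(G,\psi).\tag{14}$$

Let $Z$ be the set of populations with at least $m/2$ individuals at every level of $L$. We show that the chain cannot survive long in $Z$, and then that it very rarely leaves $Z$ before a discovery.

*Step 1: Comparison.* Let $\psi$ vanish outside $Z$. Take $U$ from Lemma 1 and $w_I$ from Lemma 2. For fixed $I$ and $z_{-I}$, apply (5) to $\psi$ as a function of $z_I$. Multiplying by $\omega(z_{-I})$ and summing over $z_{-I}$ gives

$$\sum_zw_I(z)\psi(z)^2\le2\kappa T\sum_{i,j\in I,\ i\ne j}\mathcal E_{ij}(w_I,\psi).$$

A nonzero term involves only populations in $Z$ or one variation away from $Z$. All their counts are at least $m/2-2\ge m/4$, so (9) applies to them. Summing over $I$ and using superadditivity and monotonicity, we get

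$$\frac12\|\psi\|_G^2\le2\kappa T\sum_{i\ne j}\mathcal E_{ij}\Big(\sum_{I\ni i,j}w_I,\psi\Big)\le\frac{64\kappa TN^2}{m^2}\sum_{i\ne j}\mathcal E_{ij}(G,\psi).$$

By (14) and $n=m|L|$,

$$\langle\psi,(\mathrm{Id}-A)\psi\rangle_G\ge\lambda\|\psi\|_G^2,\qquad\lambda=\frac1{128\kappa N^2|L|^2T}.\tag{15}$$

The restriction $A_Z$ of $A$ to $Z$ is self-adjoint and has nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most $1-\lambda$.

*Step 2: The weight of a depleted population.* Let $z_0$ be the initial population of the epoch. Since $\sum_\gamma(\nu_\gamma-m)=0$,

$$\ln\frac{G(z_0)}{G(z)}=\alpha\sum_\gamma\big[\ln\nu_\gamma!-\ln m!-(\nu_\gamma-m)\ln m\big].$$

Each bracket is nonnegative. If $\nu_\gamma<m/2$, its bracket equals

$$\sum_{t=\nu_\gamma+1}^m\ln\frac mt\ge\sum_{t=0}^{m/2}\frac tm\ge\frac m8.$$

As $\alpha m/8=2n\Lambda$, it follows that

$$G(z)\le G(z_0)\ \text{ for all }z,\qquad G(z)\le e^{-2n\Lambda}G(z_0)\ \text{ for }z\notin Z.\tag{16}$$

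*Step 3: Time spent in $Z$.* Let $\zeta$ be the time of the first discovery or exit from $Z$. There are at most $e^{n\Lambda}$ populations. By Step 1 and (16),

$$\Pr(\zeta>t)=(A_Z^t\mathbf 1)(z_0)\le(1-\lambda)^t\Big(\sum_{z\in Z}\frac{G(z)}{G(z_0)}\Big)^{1/2}\le(1-\lambda)^te^{n\Lambda/2}.$$

Hence $\mathbb E\zeta\le(n\Lambda/2+2)/\lambda$.

*Step 4: Time spent after leaving $Z$.* Some individual lies outside $Y_L$. From any population, the operator $Q_1$ therefore yields a discovery with probability at least $\eta=1/(JK|X|)\ge e^{-\Lambda}$ per variation. For $z\notin Z$, reversibility and (16) give

$$A^t(z_0,z)=\frac{G(z)}{G(z_0)}A^t(z,z_0)\le e^{-2n\Lambda}(1-\eta)^t.$$

Summing over $z$ and $t$ shows that the epoch leaves $Z$ with probability at most $e^{-n\Lambda}/\eta$. If it does, it ends within $1/\eta$ further variations in expectation. This adds at most $e^{-(n-2)\Lambda}\le1$ to its expected length.

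The expected length of the epoch is thus at most $n\Lambda/\lambda$. Since $n\le408|L|^2\Lambda N^2$, this is less than $2^{16}\kappa M^4N^4\Lambda^2T$, whatever the archive contains. Each epoch adds a level, so there are at most $M$ epochs. ■

The parameter $N$ need not be known. Interleave runs with $N=2^i$ for $i\ge1$, giving run $i$ a share of the time proportional to $i^{-2}$. Against a competitor of size $\mu$, this costs a further factor $O(\log^2\mu)$.

### E. Negative Transfer and Changing Matrices

*Corollary 1:* Suppose a balanced competitor of size at most $N$ reaches the goal in worst-start time $T$ using only some of the tasks. Then U-MFEA, run on all the tasks, satisfies (13) with this $T$, whatever the other tasks are.

*Proof:* The competitor remains balanced when tasks that it never uses are added. ■

Harmful tasks thus affect the guarantee only through their number and their numbers of fitness values.

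*Corollary 2:* Let a competitor use a prescribed sequence of kernels $P_1,P_2,\dots$, all balanced with the same $S$, $g$, $V$, and $W$. If its size is at most $N$ and its worst-start runtime is $T$, then (13) holds with $100T^2$ in place of $T(B)$.

*Proof:* Only Lemma 1 changes. Define $\Omega$, $U$, $\tau$, $P'_s$, and $H_s$ as in its proof, and put $t=\lceil4\tau\rceil\le5\tau$. Each $P'_s$ is dominated by a stochastic matrix that preserves $W$, so it is a contraction on $\ell^2(\Omega,W)$. The product $P'_1\cdots P'_t$ is dominated in the same way, and its row sums are at most $1/4$ by Markov's inequality. By Cauchy–Schwarz, its norm is at most $1/2$.

Jensen's inequality gives $\|\phi-P'_s\phi\|_W^2\le2\langle\phi,H_s\phi\rangle_W$. Telescoping and applying (8),

$$\tfrac12\|\phi\|_W\le\sum_{s=1}^t\|\phi-P'_s\phi\|_W\le t\Big(2g\kappa\sum_{i\ne j}\mathcal E_{ij}(U,\phi)\Big)^{1/2}.$$

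This implies (5) with $100T^2$ in place of $T$. ■

In particular, U-MFEA competes with Metropolis multitasking under every prescribed schedule of RMP matrices.

*Remark 1:* The proofs use levels only as observable labels, so levels may be rounded fitness values or behavior descriptors. Moreover, $W$ need only satisfy $W_0\le W\le\Gamma W_0$ for some function $W_0$ of the level vector. By monotonicity of (4), this costs a factor $\Gamma$ in (5) and (13). For parallel tempering with inverse temperatures in $[0,b]$, rounding fitness down to multiples of $1/(bN)$ gives $\Gamma=e$. The function $V$ and the goal must still be determined exactly by the levels.

## VI. Analytical Case Studies

### A. Are the Assumptions Needed?

Take the instances of Theorem 1 with $q=2$. Then $J$, $M$, and $\Lambda$ are polynomial in $K$, while constant success probability on all instances requires $2^{\Omega(K^2)}$ black-box evaluations. Each relaxation below admits a polynomial-time competitor of size at most $K$. No black-box algorithm can therefore satisfy a polynomial bound like (13) under that relaxation.

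1) *Dropping (B2) and (B3).* Algorithm 1 satisfies (B1) with $V$ the total fitness, and Theorem 1 bounds its runtime.

2) *Letting $V$ depend on genotypes.* Let $-V$ be the $\ell_1$ distance from one individual of the designated task to a fixed point of $A_r$. Accepting only mutations that increase $V$ gives worst-start time at most $4D^2$.

3) *Requiring only constant success probability from a prescribed start.* Start all incumbents at zero and accept only strict improvements, so that the competitor is balanced. First optimize the donors one at a time by mutation. Next fill each relay $i$ by crossover with donors $(j,\sigma)$, choosing $j$ uniformly and $\sigma=+1$ with probability $r_{ij}$. Finally fill the designated incumbent from uniformly chosen relays. There are $4D$ improvements, each occurring with probability at least $1/(aD)$ per variation. The final signs are independent, so (2) applies. The goal is reached within $16aD^2$ variations with probability at least $1/4$.

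### B. The Role of Crossover

A guarantee against mutation-based samplers alone would be exponentially weaker than Theorem 2. On $\{0,1\}^{2\ell}$, let $f_1$ and $f_2$ count the ones in the left and right halves. Let $f_3$ be the indicator of the all-ones string, and let the goal be to maximize $f_3$.

*Proposition 1:* If the operators are $Q_1$, single-bit mutation, and swapping, every balanced competitor of size $\mu$ has worst-start runtime $\Omega(2^\ell/(\ell\mu^2))$. If one-point crossover is added, a balanced competitor of size two has worst-start runtime $O(\ell^2)$.

*Proof:* Apply Lemma 1 with $\phi=1$ and $L$ the set of all levels except the goal. Under the normalized weight $U$, each individual is uniform given its level. Each level in $L$ has at least $2^\ell$ members, of which at most $2\ell+1$ are within distance one of the all-ones string. The mean of $d_{ij}$ is therefore $O(\ell2^{-\ell})$, and (5) gives the lower bound.

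For the upper bound, optimize $f_1$ and $f_2$ by strictly improving bit flips, in at most $4\ell^2$ expected variations. Then cross the two incumbents repeatedly, evaluating the children on $f_3$. A cut in the middle reaches the goal. ■

### C. Omnidirectional Transfer

Experiments in [1] suggest that transfer in both directions offers more than sequential transfer. A pointer-chasing construction, in the spirit of [19], shows that the advantage can be exponential and that U-MFEA retains it.

Split a uniformly random hidden string $x^*\in\{0,1\}^D$ into $s\ge2$ blocks of length $\ell$. Let $b(x)$ be the number of leading blocks on which $x$ equals $x^*$. For $k\in\{1,2\}$, let $f_k(x)=\ell\,b(x)$, except that when $b(x)<s$ and $b(x)+1\equiv k\pmod2$, we add the number of correct bits in block $b(x)+1$.

*Proposition 2:* With $N=2$ and the operators $Q_1$ and single-bit mutation, U-MFEA finds $x^*$ in expected time polynomial in $D$. A black-box algorithm that switches between the two tasks at most $s-2$ times finds $x^*$ within $t$ evaluations with probability at most $t2^{-\ell}$.

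*Proof:* Consider a competitor that keeps one incumbent per task and accepts only strict improvements. Let $b<s$ be the larger of their two values of $b(\cdot)$, and let $k\equiv b+1\pmod2$. If the incumbent of $k$ has fewer than $b$ correct leading blocks, copying the other incumbent improves it. The unchanged child of a mutation provides this copy. Otherwise a bit flip improves it with probability at least $1/D$. Total fitness lies in $[0,2D]$, so the worst-start runtime is at most $2D^2$. Since $M\le2D+2$, Theorem 2 gives the first claim.

For the second claim, number the phases between switches consecutively, starting at $0$ or $1$ so that phase $j$ queries the task of parity $j$. Then $j\le s-1$. Call a query in phase $j$ *lucky* if its block $j+1$ is correct. The answer to any other query in that phase is determined by the first $j$ blocks of $x^*$.

Simulate the algorithm, answering every query as though it were not lucky. In this simulation, everything through phase $j$ is independent of block $j+1$, so each query is lucky with probability $2^{-\ell}$. The true run agrees with the simulation until the first lucky query, and a query of $x^*$ is lucky. ■

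## VII. Conclusion

We have studied whether online transfer can match transfer tuned to the instance, and obtained two results.

1) When genes may be copied between tasks without measurable progress, the worst-case cost of matching the best RMP matrix of a basic MFEA is $T^{\Theta(K^2)}$.

2) When such copying is replaced by reversible exchange with fitness-based weights, one finite population matches the worst-start runtime of every choice of tasks, mating matrix, and selection rule, up to the polynomial factor in (13).

Two questions remain open. The first is how far the exponents in (13) can be lowered. The second is whether, for reversible competitors whose weights increase with fitness, the dependence on the number of fitness values can be replaced by a dependence on $\log|X|$.
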